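\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HASH}{\mathrm{HASH}}

\title{Is One Extremal Node Enough to Prove\\ That 3-(F)WL Distinguishes All 3D Graphs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Deciding whether two unlabeled point sets in space are congruent is the geometric form of graph isomorphism, and the 3-FWL test is known to decide it from pairwise distances. Earlier proofs either resolve the two mirror positions that three distances leave for each node, or first recover the center of gravity as an extra reference point. This note gives a proof that does neither. We superpose the two graphs, cancel their common nodes, and apply one identity to the farthest remaining node. The proof uses two rounds, works from the color of any single non-collinear triple, and covers planar and collinear graphs without a case distinction. Applied to the nearest remaining node, the same identity gives a short proof of the known result for 3-WL.
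\end{abstract}

\section{WL test and 3D graphs}
\label{sec:setting}

A \textbf{3D graph} $X$ is a finite nonempty multiset of points of $\R^3$, called nodes, with each pair $x,y$ labeled by its distance $|x-y|$. We write $\dim X$ for the dimension of its affine hull. Two 3D graphs are \textbf{isomorphic} if a bijection between their nodes preserves distances. We use one textbook fact: two finite lists of points of $\R^3$ with the same pairwise distances differ by an isometry of $\R^3$.

The 3-FWL and 3-WL tests color the ordered triples of nodes in rounds, and distinguish two graphs if their multisets of colors differ in some round. Isomorphic graphs are never distinguished. The main theorem of Xu~[1] is that 3-FWL distinguishes any two non-isomorphic 3D graphs. The argument there uses only the second-round color of one triple, and we prove the theorem in that form too.

There are three earlier routes to the theorem.

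\begin{itemize}
\item[1)] Li et al.~[2, Appendix B.3.2] and Xu~[1] fix a tetrahedron of nodes. They compute a pair of mirror candidates for every node and every face, prune the four candidate lists against each other, and use a symmetry argument to show that the pruning cannot get stuck.
\item[2)] Delle Rose et al.~[3] reconstruct the graph on one side of a face of its convex hull, and recognize such a face from the sum of all distances. This uses the colors of all triples, but needs only one round, a bound that we do not reprove.
\item[3)] Hordan et al.~[4] give a short proof for initial colors that are Gram matrices of the centered graph. For distance colors, one must first recover the distances to the center of gravity, by the Barycenter Lemma of~[3].
\end{itemize}

We keep the tetrahedron of route 1), and replace the candidates, the pruning and the symmetry argument by the single line~\eqref{eq:key}. The proof for 3-FWL, in Sections~\ref{sec:cancel} and~\ref{sec:fwl}, uses no mirror positions, convex hull or center of gravity, and never computes the position of a node.

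\section{Cancellation in place of graph generation}
\label{sec:cancel}

\subsection{Distance profiles}

Following~[3], the \textbf{profile} of $X$ with respect to three points $a,b,c$ is the multiset
\[
\ms{\,(|x-a|,\ |x-b|,\ |x-c|) \mid x\in X\,}.
\]
One profile does not determine $X$. For example, if $a,b,c$ lie in the plane $z=0$, moving a node from $(0,0,2)$ to $(0,0,-2)$ leaves the profile unchanged. The four faces of a tetrahedron do determine $X$. For a nondegenerate tetrahedron this statement is implicit in~[1, 2]; our contribution is the following proof.

\subsection{Four profiles determine the nodes}
\label{sec:four}

\textbf{Claim 1.} \emph{Let $a_0,a_1,a_2,a_3$ be any points of $\R^3$, and let $X,Y$ be finite multisets in their affine hull. If $X$ and $Y$ have the same profile with respect to every three of the four points, then $X=Y$.}

\medskip
Deleting a common node from both multisets preserves the hypothesis. So we may assume that $X$ and $Y$ are disjoint, and must show that they are empty. If they are not, take a node $x$ of $X\cup Y$, say of $X$, that maximizes
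\[
S(x)=\sum_{j=0}^{3}|x-a_j|^2 .
\]
Write $x=\sum_j\lambda_ja_j$ with $\sum_j\lambda_j=1$, and choose $i$ with $\lambda_i>0$. By hypothesis, some $y\in Y$ has $|y-a_j|=|x-a_j|$ for all $j\ne i$. The function $p\mapsto|y-p|^2-|x-p|^2$ is affine, because the terms $|p|^2$ cancel. Evaluating it at $p=x$ gives
\begin{equation}
|y-x|^2=\sum_{j=0}^{3}\lambda_j\bigl(|y-a_j|^2-|x-a_j|^2\bigr)=\lambda_i\bigl(S(y)-S(x)\bigr)\le 0 .
\label{eq:key}
\end{equation}
Hence $y=x$, which contradicts disjointness. \hfill$\square$

\section{3-FWL has no counterexample}
\label{sec:fwl}

It remains to read four profiles from the colors. The update rule of 3-FWL is
\begin{equation}
C^{t+1}(a,b,c)=\HASH\Bigl(C^t(a,b,c),\ \ms{\bigl(C^t(x,b,c),C^t(a,x,c),C^t(a,b,x)\bigr)\mid x\in X}\Bigr),
\label{eq:fwl}
\end{equation}
where $\HASH$ is injective and is the same for all graphs. Triples may contain repeated nodes.

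\subsection{Initial colors}

As in~[1], $C^0(a,b,c)$ is the sorted list of the side lengths $|a-b|,|b-c|,|c-a|$. This section uses only their sum, the perimeter. So the proof also applies to finer initial colors, such as the ordered distance matrices of~[2, 3]. For those colors the next step is immediate.

\subsection{One round gives one profile}
\label{sec:one}

From $C^1(a,b,c)$ we read the multiset, over $x\in X$, of the triples of perimeters of $(x,b,c)$, $(a,x,c)$, $(a,b,x)$. By the triangle inequality, the smallest first entry is $2|b-c|$, attained at $x=b$. The other two entries give $|a-c|$ and $|a-b|$ in the same way. Subtracting these side lengths from the perimeters leaves
\[
|x-b|+|x-c|,\qquad |x-a|+|x-c|,\qquad |x-a|+|x-b|,
\]
and three numbers are determined by their pairwise sums. Thus \emph{$C^1(a,b,c)$ determines the three side lengths, in order, and the profile with respect to $a,b,c$.}

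\subsection{Two rounds give the graph}

\textbf{Claim 2.} \emph{Let $\dim Y\le\dim X$, and let $a,b,c,m$ be nodes of $X$, not necessarily distinct, whose affine hull contains $X$. If a triple $(a',b',c')$ of $Y$ has the color $C^2(a,b,c)$, then $X$ and $Y$ are isomorphic.}

\medskip
By~\eqref{eq:fwl}, there is a node $m'$ of $Y$ such that each of
\[
(a,b,c),\qquad (m,b,c),\qquad (a,m,c),\qquad (a,b,m)
\]
has the same color $C^1$ as its primed counterpart. By Section~\ref{sec:one}, the two quadruples have the same six distances, so we may move $Y$ by an isometry to make $(a',b',c',m')=(a,b,c,m)$. The affine hull of $Y$ now contains that of $X$, and equals it since $\dim Y\le\dim X$. By Section~\ref{sec:one} again, $X$ and $Y$ have the same four profiles. Claim~1 gives $X=Y$. \hfill$\square$

\subsection{3-FWL separates any two non-isomorphic 3D graphs}

\textbf{Theorem.} \emph{Two 3D graphs are isomorphic if, after two rounds of 3-FWL, either}
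\begin{itemize}
\item[1)] \emph{their multisets of colors are equal, or}
\item[2)] \emph{some non-collinear triple of one has the same color as some triple of the other.}
\end{itemize}

Name the graphs so that $\dim Y\le\dim X$. Under 1), apply Claim~2 to any four nodes that affinely span $X$. Under 2), both triples are non-collinear, since they have the same side lengths. One more node $m$ then suffices to make the triple in $X$ span $X$, and Claim~2 applies. \hfill$\square$

\section{Does the same identity work for 3-WL?}

It does, although nothing in this section is needed for the theorem above. The 3-WL test starts from $W^0=C^0$ and keeps the three substitutions apart:
\begin{equation}
\begin{split}
W^{t+1}(a,b,c)=\HASH\Bigl(&W^t(a,b,c),\ \ms{W^t(x,b,c)\mid x\in X},\\
&\ms{W^t(a,x,c)\mid x\in X},\ \ms{W^t(a,b,x)\mid x\in X}\Bigr).
\end{split}
\label{eq:wl}
\end{equation}
Xu~[1] leaves open whether this test distinguishes all 3D graphs. A positive answer already follows from the theorem of Delle Rose et al.~[3] on 2-FWL, which has the same power as 3-WL. We borrow two of their ideas, the center of gravity and an empty cone. They then reconstruct the graph by enlarging an empty region through repeated reflections. Garc\'ia et al.~[5, Section 4.2] adapt that argument, also using successive reflections. Here~\eqref{eq:key} replaces this whole step.

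\subsection{Two rounds give three profiles}
\label{sec:three}

Translate $X$ so that its center of gravity is $0$. Let $n$ be the number of nodes, and put $F(p)=\sum_{x\in X}|x-p|^2$.

The color $W^1(a,b,c)$ determines $n$, and it determines the ordered side lengths through the smallest perimeters, as in Section~\ref{sec:one}. Adding all squared side lengths in its first multiset gives $F(b)+F(c)+n|b-c|^2$, and similarly for the other two multisets. So it also determines $F(a),F(b),F(c)$.

Consequently, $W^2(a,b,c)$ determines $\ms{(F(x),|x-b|,|x-c|)\mid x\in X}$ and the two analogous multisets. Since
\[
F(p)=n|p|^2+F(0)\qquad\text{and}\qquad \sum_{x\in X}F(x)=2nF(0),
\]
each of these values $F(p)$ can be converted into $|p|$. (This computation is the Barycenter Lemma of~[3].) Thus \emph{$W^2(a,b,c)$ determines the distances among $0,a,b,c$ and the profiles with respect to $(0,b,c)$, $(0,a,c)$ and $(0,a,b)$.}

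\subsection{The nearest node makes up for the missing profile}

Let $X$ and $Y$ be centered at $0$ and have the same multiset of colors $W^2$, with $\dim Y\le\dim X$. Whichever triple $(a,b,c)$ of $X$ we choose, Section~\ref{sec:three} lets us move $Y$ by an orthogonal map so that $(a,b,c)$ is also a triple of $Y$, with the same three profiles. We choose it so that every node of $X\cup Y$ can be written as $\lambda_1a+\lambda_2b+\lambda_3c$ with some $\lambda_i\le0$.

\begin{itemize}
\item[1)] If $\dim X\le2$, take $a,b$ that linearly span $X$, and take $c=b$. Then $a,b$ also span $Y$, so we can always use $\lambda_3=0$.
\item[2)] If $\dim X=3$, take a linearly independent triple whose cone has the smallest solid angle. Colors determine both independence and solid angle, so the triple is also minimal in $Y$. If a node $x$ of either graph had three positive coefficients, then $(a,b,x)$ would be an independent triple of that graph with a strictly smaller solid angle.
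\end{itemize}

Now put $(a_0,a_1,a_2,a_3)=(0,a,b,c)$ and cancel the common nodes of $X$ and $Y$. If any nodes remain, let $x$ be one that \emph{minimizes} $S$. Write $x$ as above, with $\lambda_i\le0$ for some $i\in\{1,2,3\}$, and put $\lambda_0=1-\lambda_1-\lambda_2-\lambda_3$. The profile that omits $a_i$ supplies a remaining node $y$ of the other graph with $|y-a_j|=|x-a_j|$ for all $j\ne i$. Then~\eqref{eq:key} holds again, this time because $\lambda_i\le0$ and $S(y)\ge S(x)$. So $y=x$, a contradiction, and $X=Y$.

Therefore \emph{two rounds of 3-WL distinguish any two non-isomorphic 3D graphs.} \hfill$\square$

\subsection{Further questions}

Claim~1 and its proof hold unchanged in $\R^d$, with $d+1$ reference points and the profiles with respect to every $d$ of them. The identity~\eqref{eq:key} relies on each profile omitting only one reference point. A version that allows two or three to be omitted might help with the question, raised in~[3], of whether 2-FWL distinguishes all point sets in $\R^4$ and $\R^5$.

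\section*{References}
{\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

[1] Xu W. Is 3-(F)WL Enough to Distinguish All 3D Graphs? arXiv:2402.08429, 2024.

[2] Li Z, Wang X, Huang Y, Zhang M. Is Distance Matrix Enough for Geometric Deep Learning? Advances in Neural Information Processing Systems, 2023. arXiv:2302.05743.

[3] Delle Rose V, Kozachinskiy A, Rojas C, Petrache M, Barcel\'o P. Three Iterations of $(d-1)$-WL Test Distinguish Non Isometric Clouds of $d$-dimensional Points. Advances in Neural Information Processing Systems, 2023. Extended version: arXiv:2303.12853.

[4] Hordan S, Amir T, Gortler S J, Dym N. Complete Neural Networks for Complete Euclidean Graphs. Proceedings of the AAAI Conference on Artificial Intelligence, 2024, 38(11). arXiv:2301.13821.

[5] Garc\'ia A, Montealegre P, R\'ios-Wilson M, Valenzuela J. The Weisfeiler--Leman Dimension of Planar Graphs is Two. arXiv:2612.02788, 2026.

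}

\end{document}
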